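# The Worst-Case Convergence Time of Infinite-Population Genetic Algorithms with Fitness-Preserving Mating

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Rabinovich and Wigderson showed that an infinite-population genetic algorithm with proportional selection, bitwise independent mating and no mutation maximizes the number of ones in an $n$-bit string, from the uniform distribution, in $O(n\log n)$ generations. They singled out, as a desirable property of a mating operator, that it does not decrease the average fitness. We determine what this property guarantees in their model. For integer fitness values, and an initial population containing an optimal type, it always forces convergence to the optimum. For counting ones from the uniform distribution, however, the worst-case time is $n^{\Theta(2^{n/2})}$. Among operators that return the parents unchanged with probability at least $1/2$, it is $n^{\Theta(n)}$. The latter bound is attained by a time-reversible operator which only exchanges bits between the parents and treats all positions alike.

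## 1. INTRODUCTION

A genetic algorithm (GA) alternates two operations on a population of solutions. Selection reweights each solution in proportion to its fitness. Mating draws two solutions at random and replaces them by two offspring. We work throughout in the model of Rabinovich and Wigderson [14]: the population is a probability distribution, there is no mutation, and a generation consists of one mating step and one selection step.

The basic example in [14] is the problem of maximizing the number of ones in a string of length $n$. With bitwise independent mating and a symmetric initial distribution, the average fitness reaches $n-\frac12$ in $O(n\log n)$ generations [14, Theorem 3.6]. All three mating operators analyzed there preserve the average fitness, and the concluding section draws the lesson that an operator which does not decrease it is much easier to combine with selection. One may hope for a general theorem behind this lesson. Selection alone solves the basic example in $O(n\log n)$ generations from the uniform distribution, and such an operator never takes back what selection has gained.

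We find the general theorem and show that it cannot be substantially improved. Let the fitness take values in $\{0,\dots,n\}$, and let the value $n$ have positive initial probability. In Section 3 we prove that the GA converges to the optimum under *every* mating operator that does not decrease the average fitness. The time bound does not depend on the number or the structure of the types. For counting ones from the uniform distribution it is $n^{O(2^{n/2})}$. It improves to $n^{O(n)}$ if the operator is *lazy*, that is, returns the parents unchanged with probability at least $\frac12$.

Both bounds are attained on that same problem, up to the constants in the exponents. In Section 4 we show that balanced crossover, which divides the ones evenly between the offspring, needs $n^{\Omega(2^{n/2})}$ generations. This operator destroys variance, so it is natural to ask whether time reversibility, under which mating never decreases entropy [13], excludes such behavior. Our main result, in Section 5, is that reversibility does not improve the worst case for lazy operators. We construct a lazy, time-reversible operator which only exchanges bits and is invariant under permutations of the positions. With it the GA needs $n^{\Omega(n)}$ generations even to reach average fitness $(1-\gamma)n$, where $\gamma>0$ is a small absolute constant. In both examples, unlike in classical crossover, the choice of exchanged positions depends on the parents.

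Several lines of earlier work are related. For classical recombination and additive fitness, monotonicity of the average fitness and qualitative convergence are well known [5, 9]. Mating without selection has been studied in general reversible systems [13] and in crossover systems [12]. Reversible systems can be hard to simulate [1], but this does not by itself say that they can obstruct selection. Exponential lower bounds for proportional selection on linear functions appear in [3, 4, 11]. They concern finite populations in which mutation works against selection, a mechanism absent here. The loss of variance under blending inheritance is a classical objection to Darwin's theory (see [6, 15]), and Section 4 quantifies it for an integer trait. We know of no earlier time bound covering all operators that do not decrease the average fitness, and of no superpolynomial lower bound for a reversible, fitness-preserving operator on this problem.

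## 2. SOME DEFINITIONS

Let $\mathcal N$ be a finite set of types and $f:\mathcal N\to\{0,\dots,n\}$ a fitness function, $n\ge2$. We call $f(i)$ the *level* of $i$. For a distribution $p$, the masses of a level $x$ and of a set $A$ of levels are $p(x)$ and $p(A)$. The mean and variance of $f$ are $\mathrm{Av}(p)$ and $\mathrm{Var}(p)$.

Let $\beta_{ijkl}$ be the probability that parents $i,j$ have offspring $k,l$; it is symmetric in $i,j$ and in $k,l$. The fitness and mating operators are
$$W(p)_l=\frac{f(l)p_l}{\mathrm{Av}(p)},\qquad M(p)_l=\sum_{i,j,k}p_ip_j\beta_{ijkl}.$$
The operator $M$ is *nondecreasing* if $\mathrm{Av}(Mp)\ge\mathrm{Av}(p)$ for all $p$, and *time reversible* if $\beta_{ijkl}=\beta_{klij}$. It is *lazy* if each pair of parents is returned, in some order, with probability at least $\frac12$; then $Mp\ge p/2$.

The GA is $p_{t+1}=WMp_t$. We observe it just after mating, and put
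$$q_t=Mp_t,\qquad w_t=Wq_t,\qquad a_t=\mathrm{Av}(q_t),$$
so that $q_{t+1}=Mw_t$. For nondecreasing $M$, Fisher's identity ([6]; Eq. (1) of [14]) gives
$$a_{t+1}\ge\mathrm{Av}(w_t)=a_t+\mathrm{Var}(q_t)/a_t,\tag{1}$$
with equality if $M$ preserves the average fitness. Let $T_s$ be the first $t$ with $a_t\ge s-\frac12$. The *convergence time* is $T_n$.

In the *standard problem*, $\mathcal N=\{0,1\}^n$, $f$ counts the ones, and $p_0$ is uniform. An *exchange operator* is a mating rule, invariant under permutations of the positions, whose two offspring always have the same coordinatewise sum as the parents. It preserves all bit expectations. On the standard problem it keeps the population uniform within each level, and
$$a_t=\mathrm{Av}(p_t)\ge n/2,\qquad w_t\le2q_t.\tag{2}$$

In Sections 4 and 5, $n$ is sufficiently large and $C$ denotes constants independent of $n$.

## 3. AN UPPER BOUND FOR ALL NONDECREASING OPERATORS

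In this section $M$ is nondecreasing and $p_0(n)=\delta>0$.

### 3.1. A Basic Fact about the Mating Operator

Define the *tail* and the *excess* at level $s$ by
$$P_s(p)=p(f\ge s),\qquad X_s(p)=E_p(f-s)_+.$$

**Proposition 3.1.** *For every $p$ with $\mathrm{Av}(p)>0$,*
$$X_s(Mp)\ge P_s(p)X_s(p),\qquad X_s(Wp)\ge\frac{s+1}{\mathrm{Av}(p)}X_s(p),\qquad P_n(Mp)\ge P_n(p)^2.$$

*Proof.* The second inequality is immediate. For the first, assume $P=P_s(p)>0$ and let $p^+$ be $p$ conditioned on $f\ge s$. Then $Mp\ge P^2Mp^+$, and
$$X_s(Mp^+)\ge\mathrm{Av}(Mp^+)-s\ge\mathrm{Av}(p^+)-s=X_s(p)/P.$$
For $s=n$ the distribution $Mp^+$ must be concentrated on level $n$, which gives the third. ∎

Consequently $y_s(t)=\ln(n/X_s(q_t))$ is finite and nonnegative for all $s<n$, and $y_s(0)\le\ln(n/\delta^2)$.

### 3.2. The Rate of Convergence

Call the times $T_s\le t<T_{s+1}$ *stage $s$*, and put $D=10n\ln(2n)$.

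**Lemma 3.2.** *If $s<n$ and $T_s\le t\le T_{s+1}$, then*
$$y_s(t)\le y_s(T_s)+D-\frac{t-T_s}{2n}.$$
*In particular, $T_{s+1}-T_s\le2n(y_s(T_s)+D)$.*

*Proof.* Let $t$ be in stage $s$ and put $\xi_t=1-P_s(q_t)$. Since $a_t\ge s-\frac12$, we have $P_s(w_t)\ge P_s(q_t)\ge1/(2n)$. By convexity, $-\ln P_s(q_t)\le2\xi_t\ln(2n)$. Since $a_t<s+\frac12$, we also have $\ln((s+1)/a_t)\ge1/(2n)$. Proposition 3.1 gives
$$y_s(t+1)\le y_s(t)+2\xi_t\ln(2n)-\frac1{2n}.$$
By Chebyshev's inequality and (1), $\xi_t\le4\mathrm{Var}(q_t)\le4n(a_{t+1}-a_t)$. Bounding the last term of the stage, if there is one, by 1, we get $\sum\xi_t\le4n+1\le5n$. This proves the first assertion. The second follows because $y_s\ge0$. ∎

**Theorem 3.3.** *Let $f$ take values in $\{0,\dots,n\}$, let $M$ be nondecreasing, and let $p_0(n)=\delta>0$. Put $m=n-\lfloor\mathrm{Av}(p_0)\rfloor$ and $Y=D+\ln(n/\delta^2)$. Then $\mathrm{Av}(p_t)\to n$ and*
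$$T_n\le(12nY)^{2^m}.$$
*If $M$ is also lazy, then $T_n\le(2n+1)^mY$.*

*Proof.* Note that $T_{n-m}=0$. In the lazy case $q_t(n)\ge\delta^22^{-t}$, so $y_s(T_s)+D\le T_s+Y$. Lemma 3.2 yields $T_{s+1}+Y\le(2n+1)(T_s+Y)$, as required.

In the general case put $Y_{n-m}=Y$ and $Y_{s+1}=12nY_s^2$. We show by induction on $s$ that
$$y_{s+k}(T_s)\le Y_s^{k+1}\qquad(0\le k<n-s).$$
This is clear for $s=n-m$. Assume it for $s$, and let $Z=2Y_s$. By Lemma 3.2, stage $s$ has length at most $2nZ$, and $y_s\le Z$ throughout.

During this stage selection increases the mass of every level above $s$. So for $s<u<n$ we have $X_u(w_t)\ge X_u(q_t)$ and $P_u(w_t)\ge X_{u-1}(q_t)/n$. By Proposition 3.1,
$$y_u(t+1)\le y_u(t)+y_{u-1}(t).$$
Induction on $\tau$ gives $y_{s+k}(T_s+\tau)\le Z(Z+\tau)^k$ up to time $T_{s+1}$. Hence $y_{s+1+k}(T_{s+1})\le Z(3nZ)^{k+1}\le Y_{s+1}^{k+1}$, completing the induction. Therefore
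$$T_n\le\sum_{s=n-m}^{n-1}4nY_s\le Y_n\le(12nY)^{2^m}.$$

Finally, let $t\ge T_n$ and $d=n-a_t\le\frac12$. Since $n-f$ is a nonnegative integer, $\mathrm{Var}(q_t)\ge d-d^2\ge d/2$. By (1), each further generation multiplies $d$ by at most $1-1/(2n)$. ∎

For the standard problem $m=\lceil n/2\rceil$ and $Y=O(n\log n)$, so the bounds are $n^{O(2^{n/2})}$ and $n^{O(n)}$.

## 4. THE BALANCED SYSTEM

Balanced uniform crossover was studied by Friedrich et al. [7] for problems with a cardinality constraint. We use it with two offspring. Bits common to the parents are copied. If the parents differ in $d$ positions, one offspring gets ones on a uniformly random set of $\lfloor d/2\rfloor$ of them, and the other on the rest. The offspring are put in random order.

This is an exchange operator, taking levels $i,j$ to $\lfloor(i+j)/2\rfloor$ and $\lceil(i+j)/2\rceil$. In particular it does not increase any excess $X_s$. We run it on the standard problem.

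### 4.1. Some Preliminaries

**Lemma 4.1.** *For all $t$, $a_t\le n/2+2+10t/n$. For $t\ge n$, $\mathrm{Var}(q_t)\le6$.*

*Proof.* The level of a random offspring is the average of the parents' levels plus an error of conditional mean zero and absolute value at most $\frac12$. We show inductively that $q_t$ has variance $\sigma_t^2\le n/4$ and fourth central moment at most $n^2$. For $t=0$ this follows from the binomial moments.

Given these bounds, the Cauchy–Schwarz inequality yields
$$\mathrm{Var}(w_t)\le\sigma_t^2+E_{q_t}(f-a_t)^3/a_t\le\sigma_t^2+2\sigma_t\le0.3n.$$
Selection moves the mean by at most $\frac12$, so by (2) the fourth central moment of $w_t$ is at most $3n^2$. For the average of two independent samples it is at most $\frac18\cdot3n^2+\frac38(0.3n)^2<n^2/2$, and rounding leaves it below $n^2$. Moreover,
$$\sigma_{t+1}^2\le\tfrac12\sigma_t^2+\sigma_t+\tfrac14\le\tfrac34\sigma_t^2+\tfrac54.$$
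This closes the induction and gives $\sigma_t^2\le5+(3/4)^tn/4$. Now sum (1), which holds with equality. ∎

Fix a level $s<n$ and write $H_r(t)=q_t(f>s+r)$.

**Lemma 4.2.** *For $0<\theta\le1$ and $t\le t'$,*
$$H_1(t')\le n\theta^{-\log_2n}H_1(t)\prod_{t\le u<t'}(4\theta+8H_0(u)).\tag{3}$$
*For $n\le t\le t'\le T_{s+1}$,*
$$H_1(t')\le e^{Cn}2^{-(t'-t)}H_1(t).\tag{4}$$

*Proof.* An offspring above $s+r$ has either a parent above $s+2r$, or one parent above $s+r$ and the other above $s$. By (2),
$$H_r(t+1)\le4H_{2r}(t)+8H_0(t)H_r(t).$$
Thus $\Phi=\sum_{i\ge0}\theta^{-i}H_{2^i}$ satisfies $\Phi(t+1)\le(4\theta+8H_0(t))\Phi(t)$. Since $H_1\le\Phi\le n\theta^{-\log_2n}H_1$, we obtain (3).

Take $\theta=1/16$. A factor in (3) is at most $\frac12$ if $H_0(u)\le1/32$, and at most 9 in any case. If $n\le u<T_{s+1}$ and $H_0(u)>1/32$, then
$$6\ge\mathrm{Var}(q_u)\ge(s+1-a_u)^2/32\ge1/128.$$
So $a_u>s-13$ and $a_{u+1}-a_u\ge1/(128n)$. There are at most $2000n$ such times, which proves (4). ∎

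### 4.2. A Lower Bound

Let $b_s=-\ln q_{T_s}(f>s)$.

**Lemma 4.3.** *Suppose $n/2+1\le s<n$, $T_s\ge n$ and $b_s\ge n$. Then $T_{s+1}\ge b_s$ and $b_{s+1}\ge b_s^2$.*

*Proof.* Put $b=b_s$. We claim that $X_s(q_{T_s+\tau})\le e^{-b/2}$ for $0\le\tau\le nb/10$. As long as this holds, $H_0\le1/32$, and (3) with $\theta=1/16$ gives $H_1(T_s+\tau)\le n^52^{-\tau}e^{-b}$. Also, since $a_t\ge s-\frac12$,
$$X_s(q_{t+1})\le X_s(w_t)\le(1+3/n)X_s(q_t)+2nH_1(t).$$
Hence $X_s(q_{T_s+\tau})\le5n^6e^{3\tau/n-b}\le e^{-b/2}$, and the claim follows by induction.

As $a_t\le s+X_s(q_t)$, the time $t=T_s+\lfloor nb/10\rfloor$ precedes $T_{s+1}$. Now (3) with $\theta=e^{-b/2}$ gives $H_1(t)\le\exp(-nb^2/21)$. By (4), $b_{s+1}\ge nb^2/21-Cn\ge b^2$. ∎

**Theorem 4.4.** *There is a constant $K$ such that, for balanced crossover on the standard problem and large $n$,*
$$T_s\ge n^{2^{s-n/2-K}}\qquad(n/2+K\le s\le n).$$
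*Consequently $T_n=n^{\Theta(2^{n/2})}$.*

*Proof.* Let $s^*=\lceil n/2\rceil+K'$. Lemma 4.1 gives $T_{s^*}\ge(K'-3)n/10$. If the integer $K'$ is large enough, (4) with $s=s^*-1$ and $t=n$ gives $b_{s^*}\ge n$. Iterate Lemma 4.3 and take $K=K'+2$. The upper bound is Theorem 3.3. ∎

*Remark.* The proof of [14, Theorem 3.6] uses the fact that mating halves the covariance of any two bits. Balanced crossover satisfies $0\le\mathrm{Var}(Mp)-\frac12\mathrm{Var}(p)\le\frac14$. Expanding the variances shows that on symmetric distributions it halves each covariance up to an additive error of at most $1/(8(n-1))$. An error of this size therefore cannot be tolerated in that theorem.

## 5. A TIME-REVERSIBLE SYSTEM

Put $c=10^{-6}$ and $\rho=7^{-10}/16$. Fix a constant $\gamma>0$ sufficiently small in terms of $c$ and $\rho$.

The population will rest at a sequence of levels called stations. While it rests, almost all other strings are made to hand their ones, a few at a time, to the dominant strings, until they are weak enough for selection to remove. Reverse steps exist, but they either need a rare partner or are outweighed by other steps. Driving a reversible process forward by removing its by-products is a familiar idea from reversible computation [2].

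### 5.1. The Mating Operator

Let $I$ be the set of levels in $[(1-3\gamma)n,n]$. Let $s_0$ be the least multiple of 5 with $s_0\ge(1-2\gamma)n$. Put $s_{j+1}=s_j+g_j$, where $g_j=5$ for even $j$ and $g_j=10$ for odd $j$. Let $J$ be the last index with $s_J\le(1-\gamma)n$. The *stations* are $s_0,\dots,s_J$; terms with other indices are to be omitted. The *friends* of $s_j$ form the set
$$F_j=\begin{cases}\{s_{j-1},s_j,s_{j+1}\},&j\text{ even},\\ \{s_{j-2},\dots,s_{j+2}\},&j\text{ odd}.\end{cases}$$
Friendship is symmetric. For even $j$, any two members of $F_j$ are friends.

A *carrier* is a level of $I$ not divisible by 5. Let $\mathcal C_j$ consist of the carriers congruent to $\pm1$ modulo 5 if $j$ is even, and to $\pm2$ if $j$ is odd. Finally, let $\ell_0\in\{\lfloor n/2\rfloor,\lfloor n/2\rfloor+1\}$ have the parity of $s_0$, and let $\ell_1=(\ell_0+s_0)/2$.

The *moves* are the edges of an undirected graph on ordered pairs of levels. They are the following, for $0\le j<J$, together with their images under swapping the two coordinates.

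1. $(s_j,x)\leftrightarrow(s_{j+1},x-g_j)$, for $x\in\mathcal C_j$ with $x-g_j\in I$.
2. $(s_j,x)\leftrightarrow(s_j+d,x-d)$, for $x\in I\setminus(\mathcal C_j\cup F_j)$. Here $d$ has the sign of $x-s_j$, and has the least absolute value for which both new levels lie in $\mathcal C_j$.
3. $(s_0,\ell_0)\leftrightarrow(\ell_1,\ell_1)$.

In a move of type 2, such a $d$ exists with $|d|\le4$: take any residue of $\mathcal C_j$ if $5\mid x$, and $d\equiv3x\pmod5$ otherwise. We call the left-to-right direction *forward*. A pair containing a station has degree at most 2. A pair of carriers has degree at most 4, because at most two stations lie within distance 4 of a given level.

Given parents $y,z$, the operator proposes at most one move at $(f(y),f(z))$. Each move of type 1 or 2 is proposed with probability $\frac18$, and each of type 3 with probability $n^{-2}$. Let $u$ count the positions where only $y$ has a one, and $v$ those where only $z$ has a one. A proposal changing the first level by $d$ is accepted with the Metropolis probability [10]
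$$\min\left\{1,\binom{u+v}{u+d}\Big/\binom{u+v}{u}\right\}.$$
On acceptance, common bits are copied. The first offspring gets ones on a uniformly random set of $u+d$ of the other positions, and the second on the remaining $v-d$. In all other cases the parents are returned. The offspring are then put in random order.

### 5.2. Basic Facts about the Operator

**Claim 5.1.** *This is a lazy, time-reversible exchange operator. For independent parents, uniform on their levels, each available forward move of type 1 or 2 occurs with probability at least $\rho$.*

*Proof.* The proposal probabilities sum to at most $\frac12$. Before the final ordering, a particular outcome of a move has probability equal to the proposal probability divided by $\max\{\binom{u+v}u,\binom{u+v}{u+d}\}$. This is the same in both directions, which proves reversibility. The exchange property is clear.

Let the parents have levels $s_j$ and $x\in I$. Their expected number of common zeros is at most $3\gamma(n-s_j)$. So with probability at least $\frac12$ we have $v\ge\gamma n/2$, while always $u\le3\gamma n$. For $0<d\le10$ the acceptance ratio is then
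$$\prod_{i=1}^d\frac{v-i+1}{u+i}\ge7^{-10}.$$
If $d<0$, then $x<s_j$ and $u>v$, and the same bound holds. ∎

We run this operator on the standard problem. By reversibility $q_0=p_0$. By laziness, for $x\in I$,
$$w_t(x)\ge(1-3\gamma)q_t(x),\qquad q_{t+1}(x)\ge q_t(x)/4.\tag{5}$$
No move starts from two friends. Hence, if $A$ is a set of pairwise friends, then for every level $x$,
$$q_{t+1}(A^c)\le4q_t(A^c),\qquad|q_{t+1}(x)-w_t(x)|\le4q_t(A^c).\tag{6}$$
Put $k=\lceil2n\ln n\rceil$.

**Claim 5.2.** *Let $A$ be a set of pairwise friends with largest element $s$. If $q_t(s)\ge n^{-4}$ and $q_t(A^c)\le\exp(-n^{1.1})$, then $q_{t+k}(s)\ge1-n^{-5}$.*

*Proof.* By (6), during these $k$ generations the mass of $A^c$, and every change made by mating, is at most $e^{-n}$. The mass of $s$ therefore stays above $n^{-4}/2$. For each of the at most two other $x\in A$, selection multiplies the ratio of the masses of $x$ and $s$ by at most $1-5/n$, and mating changes it by at most $e^{-n/2}$. The final ratio is at most $2n^{-6}$. ∎

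Let $N_t$ be the mass of the carriers in $q_t$, and let $Q_t=q_t(I^c)$.

**Claim 5.3.** *For all $t$, $N_t\ge2^{-n}\max\{Q_t,e^{-4\gamma t}\}$.*

*Proof.* This holds for $t=0$. Let $N$ be the mass of the carriers in $w_t$. If $N\ge n^{-2}$, laziness gives $N_{t+1}\ge2^{-n}$. Otherwise, note that a carrier mated with a noncarrier always leaves a carrier offspring, so $N_{t+1}\ge N(1-N)$. With $\ell=\min I$ we obtain
$$N_{t+1}\ge(1-n^{-2})\frac{\ell}{a_t}N_t,\qquad Q_{t+1}\le(1+n^{-2})\frac{\ell-1}{a_t}Q_t.\tag{7}$$
The second inequality always holds, since only type 3 affects $I^c$. Both bounds follow by induction. ∎

We now assign weights to the levels. Let
$$L=\sqrt{\rho n/20},\qquad\eta=\frac L{4n}=\Theta(n^{-1/2}),\qquad\varphi(z)=\exp\frac{(z+L)_+^2}{\rho n}.$$
The function $\varphi\ge1$ is nondecreasing, and $\varphi(25)\le1.1$. Since $\gamma$ is small, $\varphi(z+10)\le(1+\rho)\varphi(z)$ for $z\le2\gamma n$. Define
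$$\psi_j(x)=\varphi(x-s_j)\cdot\begin{cases}0,&x\in F_j,\\1,&x\in\mathcal C_j\text{ or }x\notin I,\\3,&x\text{ a carrier outside }\mathcal C_j,\\9,&\text{otherwise,}\end{cases}$$
and $V_j(t)=\sum_xq_t(x)\psi_j(x)$. Then
$$q_t(F_j^c)\le V_j(t)\le e^{\gamma n}q_t(F_j^c).\tag{8}$$

**Lemma 5.4.** *Let $j<J$ and $q_t(s_j)\ge1-n^{-3}$. Then*
$$V_j(t+1)\le e^{-\eta}V_j(t)+CS,$$
*where $S=0$ for even $j$, and $S=q_t(\{s_{j-2},s_{j-1}\})\,q_t(\{s_{j+1},s_{j+2}\})$ for odd $j$.*

*Proof.* Write $s=s_j$ and $\psi=\psi_j$. Let $\Delta(x,y)$ be the expected change in the total weight of a mating pair with levels $x,y$. Then
$$V_j(t+1)=\sum_xw_t(x)\psi(x)+\tfrac12\sum_{x,y}w_t(x)w_t(y)\Delta(x,y).\tag{9}$$
For $x\notin F_j$ put $z=x-s$ and $r(x)=1+\Delta(s,x)/\psi(x)\ge0$. We first check that
$$(x/s)\,r(x)\le1-2\eta.\tag{10}$$

*Case 1: $x\notin I$.* Here $r(x)\le1+n^{-2}$ and $x/s\le1-\gamma$.

*Case 2: $x\in I\setminus\mathcal C_j$.* If $5\mid x$, every available move produces two carriers, and replaces weight $9\varphi(z)$ by at most $6.6\varphi(z)$. If $x$ is a carrier, the forward move of type 2 replaces $3\varphi(z)$ by at most $2.2\varphi(z)$. The only other possibility for a carrier is a backward move of type 1, which has probability at most $\frac18$ and adds at most $3\rho\varphi(z)$. By Claim 5.1, $r(x)\le1-\rho/8$ in both situations, while $x/s\le1+3\gamma$.

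*Case 3: $x\in\mathcal C_j$.* The only possible move is the forward move of type 1, so $r(x)\le1$. If $z\le-L/2$, then $x/s\le1-2\eta$. Otherwise the move is available. Put $\xi=(z+L)/n\in[2\eta,3\gamma]$. Then
$$\varphi(z-g_j)/\varphi(z)\le e^{-5\xi/\rho}\le1-3\xi/\rho.$$
Thus $r(x)\le1-3\xi$, while $x/s\le1+2\xi$. This proves (10).

We have $a_t\ge s(1-n^{-3})$ and $w_t(s)\ge1-2n^{-3}$. By (10), the first sum in (9), together with all pairs containing $s$, contributes at most $(1-2\eta+Cn^{-3})V_j(t)$.

Moves of types 1 and 2 shift each level by at most 10, and type 3 involves only levels of bounded weight. Hence $\Delta(x,y)\le C(\psi(x)+\psi(y)+1)$. The pairs that avoid $s$ and have a member outside $F_j$ therefore contribute at most $Cn^{-3}V_j(t)$. A pair inside $F_j$ can move only if its members are not friends, and these pairs contribute at most $CS$. ∎

### 5.3. Reaching the First Station

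**Definition.** For even $j$, the system is *in state $(j,b)$ at time $t$* if
$$q_t(s_j)\ge1-n^{-5},\qquad V_j(t)+q_t(s_{j+1})\le e^{-b},\qquad b\ge n^{3/4},\qquad t\le nb.$$

The move of type 3 serves only to bring the system into such a state. It exploits the inequality $\ell_1^2>\ell_0s_0$.

**Lemma 5.5.** *At some time the system is in state $(0,n^{3/4})$.*

*Proof.* Put $\Pi_t=a_0\cdots a_{t-1}$ and $\nu_t(x)=2^{-n}\binom nxx^t/\Pi_t$. Levels outside $I\cup\{\ell_0,\ell_1\}$ take part in no move, so $q_t=\nu_t$ on them.

Let $\tau=\lfloor10^{-4}n\rfloor$. Both ends of every move contain a level above $0.51n$, so the mass above $0.51n$ at most quadruples in a generation. Initially it is at most $\exp(-2\cdot10^{-4}n)$, by Hoeffding's inequality [8]. It thus remains exponentially small up to time $\tau$, and $a_t\le0.52n$ for $t\le\tau$.

A forward proposal of type 3 is always accepted. By reversibility, a random pair at $(\ell_1,\ell_1)$ moves to $(s_0,\ell_0)$ with probability
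$$n^{-2}\binom n{s_0}\binom n{\ell_0}\Big/\binom n{\ell_1}^2.$$
Level $\ell_1$ loses a fraction at most $2n^{-2}$ in each mating step, so $w_{\tau-1}(\ell_1)^2\ge\nu_\tau(\ell_1)^2/2$. Using $\ell_1^2/s_0\ge0.55n$, we get
$$\frac{q_\tau(s_0)}{\nu_\tau(s_0)}\ge\frac{2^{-n}\binom n{\ell_0}}{2n^2}\cdot\frac{(\ell_1^2/s_0)^\tau}{\Pi_\tau}\ge\frac{1.05^\tau}{2n^3}\ge2e^{cn}.$$

Let $t^*>\tau$ be the first time with $q_t(I)\ge n^{-3}$, and let $G_t=q_t(I\setminus\{s_0\})$. Mating multiplies the mass of $I\setminus\{s_0\}$ by at most $1+2w_t(I)$. It removes a fraction at most $2G_t+n^{-2}$ of the mass of $s_0$. For small $\gamma$, at most $e^{cn/4}$ strings have their level in $I$. So for $\tau\le t\le\min\{t^*,20n\}$,
$$q_t(s_0)\ge e^{cn}2^{-n}s_0^t/\Pi_t,\qquad G_t\le2e^{cn/4}2^{-n}n^t/\Pi_t.\tag{11}$$

Suppose $t^*>20n$, and take $t=20n$. For $x=\min I-1$ we have $\nu_t(x)=q_t(x)\le1$, whence $a_t\ge\Pi_t^{1/t}\ge2^{-1/20}x\ge0.95n$. The levels $\ell_0,\ell_1$ then have total mass below $\frac14$, and so
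$$\tfrac12\le\sum_x\nu_t(x)\le2^{-n}n^t(1+e^{-20})^n/\Pi_t.$$
With (11) this gives $q_t(s_0)\ge\frac12e^{cn}(1-2\gamma)^{20n}(1+e^{-20})^{-n}>1$, a contradiction.

Thus $t^*\le20n$. By (11), $G_{t^*}\le e^{-cn/2}$, and hence $q_{t^*}(s_0)\ge n^{-3}/2$. Run $\lceil n^{4/5}\rceil$ more generations. In each, $G_t$ grows by a factor at most 6, so it stays below $e^{-cn/3}$. By the second inequality in (7), each multiplies $Q_t/q_t(s_0)$ by at most $1-\gamma/2$. At the end, both $1-q_t(s_0)$ and $V_0(t)+q_t(s_1)$ are at most
$$Q_t+e^{\gamma n}G_t\le\exp(-n^{3/4}).\qquad∎$$

### 5.4. From One Even Station to the Next

A rest at an even station increases the exponent $b$ by a factor of order at least $\sqrt n$. The following rest at an odd station keeps a constant fraction of this exponent, while the two preceding stations fade away.

**Lemma 5.6.** *Suppose the system is in state $(j,b)$ at time $t_0$, and $j+3\le J$. Then $a_t<s_j+1$ for all $t\le nb/7$. At a later time the system is in a state $(j+2,b')$ with $b'\ge n^{1/3}b$.*

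*Proof.* All asymptotic estimates below are uniform in $j$, $b$ and $t$. Write
$$B_t=q_t(I\setminus F_j),\qquad\mu_t=q_t(s_{j+2}),\qquad R_t=q_t(s_{j+3}).$$

*Step 1: the rest at $s_j$.* Let $t_1$ be the first time after $t_0$ with $q_t(s_{j+1})\ge n^{-4}$. We claim that for $t_0\le t\le t_1$,
$$q_t(s_j)\ge1-4n^{-4},\qquad V_j(t)\le e^{-b-\eta(t-t_0)}.\tag{12}$$
Assume this up to a time $t<t_1$. Lemma 5.4 gives the second inequality at $t+1$. Since $|a_t-s_j|\le4n^{-3}$, (6) gives
$$q_{t+1}(s_{j-1})\le q_t(s_{j-1})+4V_j(t),\qquad q_{t+1}(s_{j+1})\le e^{6/n}q_t(s_{j+1})+4V_j(t).$$
The values of $V_j$ so far sum to at most $ne^{-b}$. Hence these two masses are at most $2n^{-5}$ and $2n^{-4}$, which proves (12).

By (12) and Theorem 3.3, $t_1$ is finite. The last recursion gives $q_t(s_{j+1})\le5n\,e^{-b+6(t-t_0)/n}$. Together with $t_0\le nb$, this yields
$$t_1-t_0\ge nb/7,\qquad t_1-t_0\ge t_1/8.$$
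As $a_t$ is nondecreasing, the first assertion follows.

Define $\Lambda$ by $B_{t_1}=e^{-\Lambda}$. By (12), $\Lambda\ge\eta(t_1-t_0)$, so
$$\Lambda\ge\eta nb/7\ge n^{1.2},\qquad t_1\le8\Lambda/\eta=o(n\Lambda).\tag{13}$$
In particular, factors such as $4^k$ and $e^{Cn}$ are $e^{o(\Lambda)}$.

*Step 2: the mass of $s_{j+3}$ is of second order.* A move producing $s_{j+3}$ starts from two carriers, or from a carrier and one of $s_{j+2},s_{j+4}$. All these levels lie in $I\setminus F_j$. Therefore, at all times,
$$R_{t+1}\le2R_t+4B_t^2.\tag{14}$$
Mating with $s_j$ destroys $s_{j+3}$ with probability at least $\rho$. So for $t_0\le t<t_1$ we have the stronger bound $R_{t+1}\le e^{-\rho/2}R_t+4B_t^2$.

Except in a move of type 3, a pair with exactly one member in $I\setminus F_j$ leaves an offspring there. By (5) and (12), $B_{t+1}\ge e^{-4\gamma}B_t$ for $t_0\le t<t_1$. Summing a geometric series gives
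$$R_{t_1}\le e^{-\rho t_1/16}+CB_{t_1}^2.$$
Claim 5.3 gives $B_{t_1}\ge2^{-n}e^{-4\gamma t_1}$, so the first term is at most $4^nB_{t_1}^2$. It also gives $Q_{t_1}\le2^nB_{t_1}$. Thus
$$R_{t_1}\le e^{-2\Lambda+o(\Lambda)},\qquad q_{t_1}(F_j^c)\le e^{-\Lambda+o(\Lambda)}.$$

*Step 3: the passage to $s_{j+1}$.* Put $t_2=t_1+k$ and $U_t=V_{j+1}(t)$. Claim 5.2 with $A=F_j$ gives $q_{t_2}(s_{j+1})\ge1-n^{-5}$. We claim that
$$U_{t_2}\le e^{-\Lambda+o(\Lambda)},\qquad R_{t_2}\le e^{-2\Lambda+o(\Lambda)},\qquad\mu_{t_2}=e^{-\Lambda+o(\Lambda)}.\tag{15}$$
The upper bounds follow from Step 2, (6), (8), (14) and $F_j\subseteq F_{j+1}$.

For the lower bound on $\mu_{t_2}$, choose $x\in I\setminus F_j$ with $q_{t_1}(x)\ge e^{-\Lambda}/n$. It has a forward move of type 2 with $s_j$ if $x\notin\mathcal C_j$, and with $s_{j+1}$ if $x\in\mathcal C_j$. That move produces a carrier within distance 9 of $s_{j+1}$. After at most one more move of type 2, with $s_{j+1}$, we have such a carrier in $\mathcal C_{j+1}$. A move of type 1 then produces $s_{j+2}$.

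By (5), both stations have mass at least $n^{-5}$ during these three generations. Claim 5.1 and (5) give $\mu_{t_2}\ge4^{-k}n^{-C}e^{-\Lambda}$, proving (15).

*Step 4: the rest at $s_{j+1}$.* Put $Z_t=q_t(\{s_{j-1},s_j\})$ and $h=5/s_{j+1}$. Let $t_3$ be the first time after $t_2$ with $\mu_t\ge n^{-4}$. We show by induction that for $t_2\le t\le t_3$,
$$q_t(s_{j+1})\ge1-6n^{-4},\qquad R_t\le\mu_t.\tag{16}$$
This holds at $t_2$. Whenever it holds, $a_t=s_{j+1}+O(n^{-3})$, and
$$\begin{aligned}
Z_{t+1}&\le e^{-h+o(h)}Z_t+CU_t,\\
e^{2h-o(h)}\mu_t\le\mu_{t+1}&\le e^{2h+o(h)}\mu_t+CU_t,\\
R_{t+1}&\le e^{3h+o(h)}R_t+CU_t(U_t+\mu_t),\\
U_{t+1}&\le e^{-\eta}U_t+CZ_t\mu_t.
\end{aligned}\tag{17}$$
In the first three lines the exponentials come from selection. The terms $CU_t$ suffice because a move starting inside $F_{j+1}$ produces only carriers. The lower bound holds because $s_{j+2}$ is a friend of $s_{j+1}$, and so loses only a fraction $O(n^{-4})$ in mating. The third line uses the list of moves in Step 2, and the fourth is Lemma 5.4.

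Since $Z_t,\mu_t=O(n^{-4})$ and $\eta n\to\infty$, (17) implies
$$\begin{aligned}
Z_{t+1}+nU_{t+1}&\le e^{-h+o(h)}(Z_t+nU_t),\\
\mu_{t+1}+nU_{t+1}&\le e^{2h+o(h)}(\mu_t+nU_t).
\end{aligned}\tag{18}$$

Now let $t\le t_3$, assume (16) from $t_2$ through $t-1$, and put $\sigma=h(t-t_2)$. The lower bound in (17), with (15) and $\mu_t\le1$, forces $\sigma\le\Lambda/2+o(\Lambda)$. The errors $o(h)$ therefore sum to $o(\Lambda)$, and $t-t_2\le e^{o(\Lambda)}$. From (15), (17) and (18) we obtain
$$\mu_t=e^{-\Lambda+2\sigma+o(\Lambda)},\qquad Z_t\le e^{-\sigma+o(\Lambda)}.$$
The same estimates hold at the earlier times. Substituting them in the fourth line of (17), and then in the third, gives
$$U_t\le e^{-\Lambda+\sigma+o(\Lambda)},\qquad R_t\le e^{-2\Lambda+3\sigma+o(\Lambda)}.$$
In particular $R_t/\mu_t\le e^{-\Lambda/2+o(\Lambda)}\le1$. By (18), $Z+nU$ stays below $2n^{-5}$. Since $\mu_{t-1}<n^{-4}$, we also have $\mu_t\le2n^{-4}$. This proves (16) at time $t$.

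It follows that $t_3$ is finite, and that $\sigma=\Lambda/2+o(\Lambda)$ at $t_3$. At that time the mass outside $A=\{s_{j+1},s_{j+2}\}$ is at most
$$Z_{t_3}+U_{t_3}+R_{t_3}\le e^{-\Lambda/2+o(\Lambda)}.$$

*Step 5: the passage to $s_{j+2}$.* Put $t_4=t_3+k$. Claim 5.2 gives $q_{t_4}(s_{j+2})\ge1-n^{-5}$. By (6), (8) and $A\subseteq F_{j+2}$,
$$V_{j+2}(t_4)+q_{t_4}(s_{j+3})\le e^{-\Lambda/2+o(\Lambda)}\le e^{-\Lambda/3}.$$
By (13), $t_4\le t_1+2k+(1+o(1))\Lambda/(2h)\le n\Lambda/3$. So the system is in state $(j+2,\Lambda/3)$, and $\Lambda/3\ge\eta nb/21\ge n^{1/3}b$. ∎

We can now prove the main result.

**Theorem 5.7.** *There is a constant $\gamma>0$ such that, for every sufficiently large $n$, some lazy, time-reversible exchange operator satisfies, on the standard problem,*
$$\mathrm{Av}(p_t)<(1-\gamma)n\qquad\text{for all }t\le n^{\gamma n/50}.$$
*Consequently the worst-case convergence time on the standard problem is $n^{\Theta(n)}$, both among lazy nondecreasing operators and among lazy, time-reversible exchange operators.*

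*Proof.* Let $i=\lfloor\gamma n/16\rfloor$. Since $J=2\gamma n/15+O(1)$, we have $2i+3\le J$. By Lemmas 5.5 and 5.6, the system reaches a state $(2i,b)$ with $b\ge n^{i/3}$. The first assertion of Lemma 5.6 then gives $a_t<s_{2i}+1<(1-\gamma)n$ for all $t\le nb/7$, and $nb/7\ge n^{\gamma n/50}$. The upper bound is Theorem 3.3. ∎

### 5.5. Two Concluding Remarks

First, the delay is caused by mating. Without it, $p_t$ is proportional to $f^t$. Since $x^te^{-tx/n}$ increases on $[0,n]$, the fitness under $p_t$ stochastically dominates that under the product distribution proportional to $e^{tf/n}$. Hence $n-\mathrm{Av}(p_t)\le ne^{-t/n}$.

Second, the delay depends on the selection rule. Suppose selection used weights $e^{f/n}$ instead of $f$. Every product distribution is stationary under every time-reversible exchange operator, because an exchange preserves the product of the parents' probabilities. Starting from the uniform distribution, the population at time $t$ would then be proportional to $e^{tf/n}$, whichever such operator is used. With proportional selection, the move of type 3 turns the concavity of $\ln f$ into an exponential advantage for one level, and the other moves amplify it.

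## 6. CONCLUSION

For integer fitness values, the requirement that mating not decrease the average fitness guarantees that the infinite-population GA converges to the optimum whenever the optimum is initially present. It does not guarantee a useful rate, even for counting ones. Neither does the additional requirement that mating be lazy, time reversible, symmetric in the positions and bit preserving. Any extension of the polynomial bounds of [14] to a broad class of operators must therefore use some further property, such as the contraction of covariances used there.

We have not determined whether a time-reversible operator that is not lazy can need doubly exponential time on the standard problem. Nor have we tried to optimize $\gamma$; the value our proof gives is very small.

## REFERENCES

[1] S. Arora, Y. Rabani, and U. Vazirani, Simulating quadratic dynamical systems is PSPACE-complete, Proc 26th ACM STOC, 1994.

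[2] C.H. Bennett, The thermodynamics of computation—a review, Int J Theor Phys 21 (1982), 905–940.

[3] D.-C. Dang, A. Eremeev, and P.K. Lehre, Runtime analysis of fitness-proportionate selection on linear functions, arXiv:1908.08686, 2019.

[4] B. Doerr, Lower bounds for non-elitist evolutionary algorithms via negative multiplicative drift, arXiv:2005.00853, 2020.

[5] W.J. Ewens, Mean fitness increases when fitnesses are additive, Nature 221 (1969), 1076.

[6] R.A. Fisher, The genetical theory of natural selection, Clarendon Press, Oxford, 1930.

[7] T. Friedrich, T. Kötzing, A. Radhakrishnan, L. Schiller, M. Schirneck, G. Tennigkeit, and S. Wietheger, Crossover for cardinality constrained optimization, Proc GECCO, 2022.

[8] W. Hoeffding, Probability inequalities for sums of bounded random variables, J Amer Stat Assoc 58 (1963), 13–30.

[9] Yu.I. Lyubich, Mathematical structures in population genetics, Springer-Verlag, Berlin, 1992.

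[10] N. Metropolis, A.W. Rosenbluth, M.N. Rosenbluth, A.H. Teller, and E. Teller, Equation of state calculations by fast computing machines, J Chem Phys 21 (1953), 1087–1092.

[11] P.S. Oliveto and C. Witt, Improved time complexity analysis of the simple genetic algorithm, Theoret Comput Sci 605 (2015), 21–41.

[12] Y. Rabani, Y. Rabinovich, and A. Sinclair, A computational view of population genetics, Random Structures Algorithms 12 (1998), 313–334.

[13] Y. Rabinovich, A. Sinclair, and A. Wigderson, Quadratic dynamical systems, Proc 33rd IEEE FOCS, 1992, pp. 304–313.

[14] Y. Rabinovich and A. Wigderson, Techniques for bounding the convergence rate of genetic algorithms, Random Structures Algorithms 14 (1999), 111–138.

[15] A.R. Rogers, Rate of adaptive evolution under blending inheritance, arXiv:1504.00374, 2015.
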